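# Multiaccess Wiretap Channel with Conferencing Encoders: The Price of Full Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian multiaccess channel in which a source reaches a helper over a bit-pipe and both are overheard by an eavesdropper. We ask for the smallest pipe capacity $C^*$ at which the two encoders attain the secrecy capacity of a two-antenna transmitter. The conference may be randomized, and secrecy is in the weak sense. Let $\gamma$ be the smaller of the two received signal-to-noise ratios and $\theta$ the angle between the two channel vectors. Suppose that $\gamma\sin^2\theta\to\infty$, that the directions of these vectors tend to limits with nonzero entries, and that the ratio of the weaker to the stronger amplitude at the eavesdropper tends to $\bar r<1$. We show that $C^*=\frac12\log^+(\gamma\sin^4\theta)+O(1)$. If, in addition, $\limsup\gamma\sin^4\theta$ is below an explicit constant, then $C^*$ converges to Wyner's common information $\frac12\log\frac{1+\bar r}{1-\bar r}$, although the secrecy capacity grows without bound. In that regime we find the secrecy capacity for every pipe capacity up to a vanishing gap. At finite power, on a nonempty open set of gains, we find the secrecy capacity exactly when there is no pipe, and also whenever the pipe can carry the common information of the optimal inputs.

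**Index Terms:** Multiaccess channel, wiretap channel, conferencing, common information, structured codes.

## I. Introduction

Wyner [1] and Csiszár and Körner [2] determined how fast one transmitter can communicate while keeping an eavesdropper ignorant of the message. For a Gaussian transmitter with several antennas and single-antenna receivers, the optimal strategy is beamforming. This has been shown under total, matrix and per-antenna power constraints [3]–[6].

When the antennas belong to different encoders, forming a beam appears to need cooperation. Awan, Zaidi and Vandendorpe [7] studied this situation using Willems's conferencing model [8]. In their setup, Encoder 1 holds the message and is connected to a helper, Encoder 2, by a bit-pipe of capacity $C_{12}$. They bound the Gaussian secrecy capacity by that of the two-antenna transmitter, and observe that this bound is met once the pipe is large enough.

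In this work, we ask how large is large enough. The obvious scheme tells the helper which codeword to send. It needs a pipe at least as large as the secrecy rate. We show that the true requirement can be far smaller.

Several earlier works are related to this question. Wiese and Boche [9] give conference capacities that suffice for full cooperation on discrete channels. Lee and Khisti [10] study the degraded Gaussian diamond-wiretap channel, whose channel vectors are parallel. For $C_{12}=0$, Tang *et al.* [11] give achievable rates with Gaussian codebooks, and a Sato-type upper bound that is tight for degraded channels. Structured codes improve on Gaussian codebooks at high power [12], [13]. They have led to results on secure degrees of freedom and to approximate characterizations, without cooperation [14], [15], with finite links [16], and with common randomness [17]. Such results do not decide when the two-antenna bound is met with equality. We know of no earlier result showing that the bound of [11] is tight on an open set of gains.

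***Contributions.*** We first give an inner bound for the discrete memoryless (DM) model (Theorem 1). It combines Körner–Marton coding [18] with Wyner's method of generating dependent inputs from a common index [19].

For the Gaussian model we choose the scaling of the two inputs to match the optimal beam. Scaling linear codes in this way is an idea of Zhu and Gastpar [20], and was applied to an untrusted relay in [21]. The resulting lower bound (Theorem 3) meets the Sato-type bounds on an open set of gains (Corollaries 1 and 2).

We also prove an entropy inequality that charges the encoders for the common information of their inputs (Lemma 2). It gives an upper bound that depends on $C_{12}$ (Theorem 2). Together, the bounds answer the question in the high-power regime described in the abstract (Theorem 4).

Section II defines the model. Sections III and IV treat the DM and Gaussian cases, Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

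***Notations.*** Logarithms are natural unless rates are given in bits. We write $H(\cdot)$ and $h(\cdot)$ for entropy and differential entropy, $[x]^+=\max\{x,0\}$, and $\log^+x=[\log x]^+$. The symbol $X$ stands for the pair $(X_1,X_2)$, and $|\cdot|$ applied to a vector is the Euclidean norm.

## II. Channel Model and Definitions

The channel $p(y,z|x_1,x_2)$ is memoryless. The legitimate receiver observes $Y^n$ and the eavesdropper observes $Z^n$. The message $W$ is uniform on a set of size $\lceil e^{nR}\rceil$.

**Definition 1.** A code consists of a stochastic map $W\mapsto(G,X_1^n)$, a stochastic map $G\mapsto X_2^n$, and a decoder $Y^n\mapsto\hat W$. The conference message $G$ takes at most $e^{nC_{12}}$ values. The two maps use independent private randomness, so $(W,X_1^n)\leftrightarrow G\leftrightarrow X_2^n$ is a Markov chain.

**Definition 2.** A rate $R$ is achievable if some sequence of codes has $\Pr\{\hat W\ne W\}\to0$ and $I(W;Z^n)/n\to0$. The secrecy capacity $C_s(C_{12})$ is the supremum of the achievable rates.

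**Definition 3.** Let $C_\infty$ be the secrecy capacity when one transmitter controls both inputs, under the same input constraints. The *critical conference capacity* is
$$C^*=\inf\{C_{12}:\ C_s(C_{12})=C_\infty\}.\tag{1}$$

*Remark 1.* In [7] the conference is written as a function of $W$, but the coding scheme there also passes randomization indices through the pipe. Definition 1 allows this explicitly, as in [9]. Our upper bounds hold under either convention. Our lower bounds use the randomized conference when $C_{12}>0$.

## III. Discrete Memoryless Case

### A. Outer Bound

The following $n$-letter bound holds for any alphabets. Achievability depends only on the marginal channels to $Y$ and to $Z$, so the two outputs may be coupled in any memoryless way.

**Lemma 1.** For codes achieving $R$, any such coupling, and any $\mu\in[0,1]$,
$$nR\le I(X^n;Y^n|Z^n)+\mu\big[nC_{12}-I(G;Y^n,Z^n)\big]+o(n).\tag{2}$$
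The $o(n)$ term does not depend on the coupling.

*Proof.* Secrecy gives $nR\le H(W|Z^n)+o(n)$, and Fano's inequality gives $H(W|Y^n)=o(n)$. Hence $nR\le I(W;Y^n|Z^n)+o(n)$, which implies the case $\mu=0$. Also,
$$\begin{aligned}H(W|Z^n)&\le H(G|Z^n)+I(X^n;Y^n|Z^n,G)+o(n)\\&=H(G)-I(G;Y^n,Z^n)+I(X^n;Y^n|Z^n)+o(n).\end{aligned}$$
This implies the case $\mu=1$. Averaging the two cases gives (2). ∎

### B. Inner Bound

**Theorem 1.** Let $V$ be finite-valued, with $X_1\leftrightarrow V\leftrightarrow X_2$. For $j=1,2$, let $U_j$ be a function of $X_j$ with values in a common prime field, and put $S=U_1+U_2$. Then
$$C_s(C_{12})\ge R_i-[\Gamma_i-C_{12}]^+,\qquad i=1,2,$$
where
$$R_1=H(U_2|S,Z)-H(U_2|S,Y),\qquad \Gamma_1=I(V;X)+[H(S|Y)-H(U_2|S,Y)]^+,\tag{3}$$
$$R_2=H(S|Z)-H(S|Y),\qquad \Gamma_2=I(V;X)+[H(S|Z)-H(U_2|S,Z)]^+.\tag{4}$$
The same holds for the Gaussian channel (5) if $\mathbb EX_j^2<1$ for $j=1,2$.

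*Outline of Proof.* The encoders spend $I(V;X)$ of the pipe on making their inputs dependent, and they transmit from cosets of nested linear codes. In the first scheme the receiver decodes $S$ and then $U_2$. The sum $S$ is conceded to the eavesdropper, and the message is carried by the way $S$ splits into $U_1$ and $U_2$. In the second scheme the sum itself carries the message. The bracketed terms pay for extra syndrome symbols sent through the pipe. The full proof is in Appendix I. ∎

## IV. Memoryless Gaussian Model

### A. Channel Model

After absorbing powers and noise variances into the gains, the model is
$$Y=h_1X_1+h_2X_2+N_1,\qquad Z=g_1X_1+g_2X_2+N_2.\tag{5}$$
The noises are standard Gaussian and $\mathbb E|X_j^n|^2\le n$. Write $\mathbf h=(h_1,h_2)^T$ and $\mathbf g=(g_1,g_2)^T$.

Throughout, all four gains are nonzero and $\mathbf h,\mathbf g$ are not parallel. By changing the signs of the inputs we take $g_1,g_2>0$. Define
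$$d=|h_1g_2-h_2g_1|,\qquad \sigma^2=\frac{|\mathbf h|^2+|\mathbf g|^2}{d^2},\qquad r_0=\frac{\min\{g_1,g_2\}}{\max\{g_1,g_2\}}.$$
For $|r|\le1$, let
$$\mathbf K_r=\begin{bmatrix}1&-r\\-r&1\end{bmatrix},\quad A=\mathbf h^T\mathbf K_r\mathbf h,\quad B=\mathbf g^T\mathbf K_r\mathbf g,\quad D=d^2(1-r^2).\tag{6}$$

For $|r|<1$, consider the ratio $\frac{1+(\mathbf h^T\mathbf c)^2}{1+(\mathbf g^T\mathbf c)^2}$ on the ellipse $\mathbf c^T\mathbf K_r^{-1}\mathbf c=1$. It is the Rayleigh quotient of the pair $(\mathbf K_r^{-1}+\mathbf h\mathbf h^T,\ \mathbf K_r^{-1}+\mathbf g\mathbf g^T)$. Its maximum $\lambda(r)>1$ and minimum $\lambda'(r)<1$ are the roots of
$$(1+B)\lambda^2-(2+A+B+D)\lambda+1+A=0.\tag{7}$$
Let $\mathbf b$ and $\mathbf b'$ be the maximizer and the minimizer, which are unique up to sign. At $r=\pm1$, let $\lambda(r)$ be the larger root of (7).

Wyner's common information of a Gaussian pair with covariance $\mathbf K_r$ is [22]
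$$C_W(r)=\frac12\log\frac{1+|r|}{1-|r|}=\operatorname{artanh}|r|.\tag{8}$$

### B. Upper Bound on the Secrecy Capacity

**Theorem 2.** For the channel (5),
$$C_s(0)\le\tfrac12\log\lambda(0),\qquad C_s(C_{12})\le C_\infty=\max_{|r|\le1}\tfrac12\log\lambda(r).\tag{9}$$
With $B$ and $D$ evaluated at $r=\min\{\tanh C_{12},\,r_0\}$,
$$C_s(C_{12})\le\frac12\log\frac DB+\frac12\log(1+\sigma^2).\tag{10}$$
Moreover,
$$2C_s(C_{12})\le C_{12}+\frac12\log(1+2|\mathbf h|^2)+\log^+\frac{|h_1|/g_1}{\min\{1,|h_2|/g_2\}}.\tag{11}$$

*Proof.* See Appendix II. ∎

*Remark 2.* The statements in (9) are known [4]–[7], [11], and we include a short proof for completeness. Bound (11) is a finite-power form of the arguments of [14], [16]. The new bound is (10). It rests on the following inequality, also proved in Appendix II.

**Lemma 2.** Let $0\le r\le r_0$ with $r<1$, and put $\mu=(g_1-rg_2)(g_2-rg_1)/B$. Then $0\le\mu\le\frac12$. Let $X_1,X_2$ be random vectors in $\mathbb R^n$ with $\mathbb E|X_j|^2\le n$, conditionally independent given a finite-valued $G$. Suppose that $X$ is the sum of some vector and of nondegenerate white Gaussian noise, with the noise independent of that vector and $G$. Then
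$$h(X)-h(g_1X_1+g_2X_2)-\mu I(G;X)\le\frac n2\log\frac{2\pi e(1-r^2)}{B}-n\mu C_W(r).\tag{12}$$

### C. Lower Bound on the Secrecy Capacity

For $|r|<1$, define
$$\Delta(r)=\frac12\log^+\min\left\{\frac{(1-r^2)\big(1+(\mathbf h^T\mathbf b)^2\big)^2}{(b_1b_2)^2(1+A)},\ \frac{(1-r^2)\big(1+(\mathbf g^T\mathbf b')^2\big)^2}{(b_1'b_2')^2(1+B)}\right\}.\tag{13}$$
A fraction with zero denominator is read as $+\infty$.

**Theorem 3.** For the channel (5) and every $|r|<1$,
$$C_s(C_{12})\ge\tfrac12\log\lambda(r)-\big[C_W(r)+\Delta(r)-C_{12}\big]^+.\tag{14}$$

*Proof.* Let $V,\xi_1,\xi_2$ be independent standard Gaussians, and set
$$X_1=\sqrt{|r|}\,V+\sqrt{1-|r|}\,\xi_1,\qquad X_2=-\operatorname{sgn}(r)\sqrt{|r|}\,V+\sqrt{1-|r|}\,\xi_2.$$
Then $X$ has covariance $\mathbf K_r$, and $I(V;X)=C_W(r)$. For a point $\mathbf c$ of the ellipse with $c_1c_2\ne0$, put
$$U_1=X_1/c_1,\qquad U_2=-X_2/c_2,\qquad S=U_1+U_2.$$
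Appendix III shows that Theorem 1 applies to these real variables, with differential entropies in place of entropies.

The variable $t=\mathbf c^T\mathbf K_r^{-1}X$ has unit variance, and $\mathbb E[Xt]=\mathbf c$. Thus $t$ is independent of $S$, and $X-\mathbf ct$ is a function of $S$. It follows that
$$h(U_2|S,Y)=\frac12\log\frac{2\pi e}{1+(\mathbf h^T\mathbf c)^2}.$$
Also,
$$h(U_2,S|Y)=h(U_1,U_2)-I(X;Y)=\frac12\log\frac{(2\pi e)^2(1-r^2)}{(c_1c_2)^2(1+A)}.$$
The same formulas hold with $(Z,\mathbf g,B)$ in place of $(Y,\mathbf h,A)$.

Taking $\mathbf c=\mathbf b$ in (3) gives $R_1=\frac12\log\lambda(r)$. The bracket in $\Gamma_1$ is $\frac12\log^+$ of the first fraction in (13).

Taking $\mathbf c=\mathbf b'$ in (4) gives $R_2=\frac12\log\frac{1+A}{(1+B)\lambda'(r)}$, which equals $\frac12\log\lambda(r)$ by (7). The bracket in $\Gamma_2$ is $\frac12\log^+$ of the second fraction. We use the better of the two schemes. ∎

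*Remark 3.* Given $S$, the input pair varies only along $\mathbf c$. A receiver that decodes $S$ therefore sees a coherent beam, even if the encoders are independent. The first scheme points this beam in the optimal direction. The second uses it as artificial noise. These are distributed versions of the two optimal multi-antenna schemes identified in [5].

### D. Analysis of Some Extreme Cases

Both corollaries below follow by comparing (9) with (14).

*1) No conference.*

**Corollary 1.** If $\Delta(0)=0$, then $C_s(0)=\frac12\log\lambda(0)$.

This is the exact secrecy capacity of the wiretap channel with a helping interferer [11] for these gains.

*2) Full cooperation.*

**Corollary 2.** If $r^*\in(-1,1)$ maximizes $\lambda$, then $C_s(C_{12})=C_\infty$ for all $C_{12}\ge C_W(r^*)+\Delta(r^*)$.

*Remark 4.* The conditions $\Delta(0)=0$ and $\Delta(r^*)=0$ hold together on a nonempty open set of gains. This is shown at the end of Appendix IV.

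### E. The Critical Conference Capacity

Let $\gamma=\min\{|\mathbf h|^2,|\mathbf g|^2\}$, and let $\theta$ be the angle between $\mathbf h$ and $\mathbf g$.

**Theorem 4.** Consider a sequence of channels (5) with $\gamma\sin^2\theta\to\infty$. Suppose that $\mathbf h/|\mathbf h|$ and $\mathbf g/|\mathbf g|$ converge to vectors with nonzero entries, and that $r_0\to\bar r<1$. Then $C_\infty\to\infty$, and the following hold.

1. With a bounded term that may depend on the limiting directions,
$$C^*=\tfrac12\log^+(\gamma\sin^4\theta)+O(1).$$

2. Suppose in addition that
$$\limsup\ \gamma\sin^4\theta<\frac{\bar r^2}{(1+\bar r^2)^3}.\tag{15}$$
Then $C^*\to C_W(\bar r)$. Moreover, uniformly in $C_{12}\ge0$,
$$C_s(C_{12})=C_\infty-\frac12\log\Big(1+\big([\bar r\cosh C_{12}-\sinh C_{12}]^+\big)^2\Big)+o(1).\tag{16}$$

*Proof.* See Appendix IV. ∎

*Remark 5.* For a fixed angle, part 1 gives $C^*=\frac12\log\gamma+O(1)$, in line with the degrees-of-freedom picture of [16]. Part 2 covers angles much larger than $\gamma^{-1/2}$ and up to a constant times $\gamma^{-1/4}$. There, the entire pipe is worth only $\frac12\log(1+\bar r^2)$ in the limit, which is less than half a bit. Under the path-loss model of [7], small angles occur when the encoders are close together compared with their distances to the receivers.

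## V. Numerical Results

Fix $q>1$, $s\in(0,1)$ and $L\ge1+q^2$, and let
$$\mathbf h=(L-q,\ L/s)^T,\qquad \mathbf g=(L-1/q,\ L/s)^T.$$
The eavesdropper hears Encoder 1 better than the legitimate receiver does, and hears Encoder 2 equally well. The Gaussian lower bound of [7, Corollary 2] is then at most $C_{12}$.

The point $(1,-s)^T$ lies on the ellipse of $\mathbf K_s$ and gives the ratio $q^2$. Conversely, with noise correlation $q^{-2}$, the difference $Y-Z$ has average variance at most $q^2(1-q^{-4})$. Lemma 1 with $\mu=0$ then gives $C_\infty\le\log q$. Hence $C_\infty=\log q$, and we may take $r^*=s$ and $\mathbf b=(1,-s)^T$.

Here $A=q^2+(1-s^2)L^2/s^2$, so the first fraction in (13) is less than $(1+q^2)^2/L^2\le1$. Corollary 2 gives
$$C_s(C_{12})=\log q\qquad\text{for all }C_{12}\ge\operatorname{artanh}s.$$
Since $q$ and $s$ are arbitrary, there are channels on which an arbitrarily small pipe attains an arbitrarily large two-antenna secrecy capacity exactly.

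The table shows the bounds in bits, rounded to three decimals, for $q=8$, $s=1/3$ and $L=65$.

| $C_{12}$ | Lower bound of [7] | Theorem 3 | Theorem 2 |
|---|---|---|---|
| 0 | 0 | 2.926 | 2.926 |
| 0.25 | at most 0.25 | 2.981 | 2.983 |
| 0.5 | at most 0.5 | 3.000 | 3.000 |

Telling the helper the whole codeword would take $\frac12\log_2 65\approx3.01$ bits.

## VI. Conclusion

We studied the pipe capacity that two Gaussian encoders need in order to match a two-antenna transmitter under a secrecy constraint. Under the assumptions of Theorem 4, it is determined up to a bounded term by $\gamma\sin^4\theta$. Under (15) it converges to Wyner's common information of the optimal inputs. Linear codes also give the exact secrecy capacity on an open set of gains, both without a pipe and with a pipe of at least that size. We have not determined $C^*$ exactly at finite power, nor the bounded term when (15) fails. The balanced case $\bar r=1$ is not covered by Theorem 4.

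## Appendix I: Proof of Theorem 1

We first show how to turn a distribution on blocks into a code. We then build that distribution by hashing i.i.d. sequences and making some hash values public, in the spirit of [23].

**Lemma 3.** Let $Q,G,T$ be finite-valued, with $(T,X_1^k)\leftrightarrow(Q,G)\leftrightarrow X_2^k$, and let $Y^k,Z^k$ be the channel outputs. In the Gaussian case assume $\mathbb E|X_j^k|^2<k$. Then
$$kC_s(C_{12})\ge H(T|Z^k,Q)-H(T|Y^k,Q)-[H(G|Q)-kC_{12}]^+.$$

*Proof.* Suppose first that $H(G|Q)<kC_{12}$ or $H(G|Q)=0$. Use the random wiretap code of [2] over $m$ blocks. Draw a public i.i.d. sequence $Q^m$, and draw the codewords $T^m(w,l)$ conditionally i.i.d. given $Q^m$. Encoder 1 picks $l$ uniformly and applies $p(g,x_1^k|t,q)$ in each block. Encoder 2 applies $p(x_2^k|g,q)$.

By the wiretap coding theorem, the average error probability and the average leakage per block vanish at every rate per block below $I(T;Y^k|Q)-I(T;Z^k|Q)$.

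Averaged over the codebook, the blocks are i.i.d. Hence, outside an event of probability $\pi_m\to0$, both inputs have energy at most $mk$, and $G^m$ lies in a set of size at most $e^{mkC_{12}}$ determined by $Q^m$. Encoder 1 sends the index of $G^m$ in this set, or a fixed index if $G^m$ lies outside it. An encoder whose input has too much energy sends zeros. These changes add at most $\pi_m$ to the error probability and at most $\log2+\pi_mH(W)$ to the leakage. Fixing a good codebook and a good $Q^m$ proves this case.

In general, append to $Q$ an independent coin with heads probability $\tau$ and, on heads, the value of $G$. The Markov chain is preserved and $H(G|Q)$ is multiplied by $1-\tau$. The term $H(T|Z^k,Q)$ falls by at most $\tau H(G|Q)$, and $H(T|Y^k,Q)$ does not rise. Let $\tau$ decrease to $1-kC_{12}/H(G|Q)$, or take $\tau=1$ if $C_{12}=0$. ∎

***Random Coding.*** Take $k$ i.i.d. copies of the variables in Theorem 1. Let $M$ be an independent, uniformly random matrix over the field $\mathbb F$, with $k$ columns and sufficiently many rows. Let $M_a$ consist of its first $\ell=\lfloor ka/\log|\mathbb F|\rfloor$ rows. All information quantities below are conditioned on the random matrices.

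For i.i.d. pairs $(U,O)$ with $U\in\mathbb F$, and any $a\ge0$,
$$H(M_aU^k|O^k)=k\min\{a,H(U|O)\}+o(k).\tag{17}$$
The upper bound is immediate. For the lower bound, two distinct sequences collide with probability $|\mathbb F|^{-\ell}$. By Jensen's inequality, the left side is therefore at least $-\mathbb E\log\big(p(U^k|O^k)+|\mathbb F|^{-\ell}\big)$. The law of large numbers completes the proof of (17).

Embed $V$ in a prime field. Let $F$ be a hash of $V^k$ at rate $H(V|X)$, formed with a second, independent matrix. By (17),
$$I(F;X^k,Y^k,Z^k)=o(k),\qquad H(V^k|F)=kI(V;X)+o(k).\tag{18}$$
For $a_3\ge\max\{a_1,a_2\}$, set
$$Q=(\text{both matrices},\ F,\ M_{a_1}S^k,\ M_{a_2}U_2^k),\qquad G=(V^k,\ M_{a_3}U_2^k).$$

By linearity, $(Q,G)$ carries the same information as the matrices together with $(V^k,\ M_{a_1}U_1^k,\ M_{a_3}U_2^k)$. Given $V^k$ and the matrices, the two inputs are independent. Conditioning further on a function of each input keeps them independent. Hence $X_1^k\leftrightarrow(Q,G)\leftrightarrow X_2^k$, and Lemma 3 applies to any $T$ that is a function of $(X_1^k,Q,G)$. By (18),
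$$H(G|Q)\le k\big[I(V;X)+a_3-a_2\big]+o(k).\tag{19}$$

***First Scheme.*** Take $a_1=H(S|Y)$, $a_2=H(U_2|S,Y)$, $a_3=\max\{a_1,a_2\}$ and $T=U_1^k$. The right side of (19) is $k\Gamma_1+o(k)$.

By (17), both $H(S^k|Y^k,Q)$ and $H(U_2^k|S^k,Y^k,Q)$ are $o(k)$. So $H(T|Y^k,Q)=o(k)$. By (18),
$$H(T|Z^k,Q)\ge H(U_2^k|S^k,Z^k,F,M_{a_2}U_2^k)\ge kH(U_2|S,Z)-ka_2-o(k)=kR_1-o(k).$$

***Second Scheme.*** We may assume $R_2>0$. Take $a_1=H(S|Y)$, $a_2=H(U_2|S,Z)$, $a_4=H(S|Z)$ and $a_3=\max\{a_2,a_4\}$. Let $T=M_{a_4}S^k$, which is a function of $(X_1^k,Q,G)$. The right side of (19) is $k\Gamma_2+o(k)$, and again $H(T|Y^k,Q)=o(k)$.

By (17), $I(M_{a_2}U_2^k;S^k,Z^k)=o(k)$. With (18), this gives $I(F,M_{a_2}U_2^k;S^k,Z^k)=o(k)$. Therefore
$$H(T|Z^k,Q)\ge H(T|Z^k)-ka_1-o(k)=kR_2-o(k).$$

In both schemes, apply Lemma 3 and let $k\to\infty$. ∎

## Appendix II: Proof of Theorem 2

***Proof of Lemma 2.*** We use Gaussian interpolation and Fisher information, as in the Stam–Blachman proof of the entropy power inequality [24].

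Write $\mathbf K=\mathbf K_r$, with columns $\mathbf u_1,\mathbf u_2$. Put $\mathbf 1=(1,1)^T$, $\mathbf v=\mathbf K\mathbf g/B$, and
$$\alpha_1=\frac{g_2(g_2-rg_1)}B,\qquad \alpha_2=\frac{g_1(g_1-rg_2)}B.$$
Since $0\le r\le r_0$, the numbers $\alpha_1,\alpha_2,\mu$ are nonnegative. Also $\alpha_1+\alpha_2=1$ and $\mu^2\le\alpha_1\alpha_2\le\frac14$. We claim that
$$(1-\mu)\mathbf K+\mu(1-r)\mathbf 1\mathbf 1^T-B\mathbf v\mathbf v^T=\alpha_1\mathbf u_1\mathbf u_1^T+\alpha_2\mathbf u_2\mathbf u_2^T.\tag{20}$$
Multiplied on both sides by $\mathbf K^{-1}$, the left side of (20) becomes
$$\frac1{1-r^2}\begin{bmatrix}1+\mu r&r+\mu\\r+\mu&1+\mu r\end{bmatrix}-\frac{\mathbf g\mathbf g^T}B.$$
This equals $\operatorname{diag}(\alpha_1,\alpha_2)$, because $r+\mu=(1-r^2)g_1g_2/B$. So (20) holds.

Let $V^*,\xi_1,\xi_2$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of $(G,X)$. Define
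$$X^*=\sqrt r\,(V^*,-V^*)+\sqrt{1-r}\,(\xi_1,\xi_2),\qquad X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,X^*,$$
and let $S_t=g_1X_{t,1}+g_2X_{t,2}$. The two components of $X_t$ are independent given $(G,V^*)$, and $\mathbb E|X_{t,j}|^2\le n$. Put
$$\Phi(t)=(1-\mu)h(X_t)+\mu h(X_t|G,V^*)-h(S_t).$$

Then $\Phi(0)$ is the left side of (12). Each entropy in $\Phi(t)$ lies between the entropy of its Gaussian part and the maximum-entropy bound. Hence, as $t\to\infty$, $\Phi(t)$ tends to its value for $(V^*,X^*)$, which is the right side of (12). It remains to show that $\Phi'\ge0$.

Let $(\psi_1,\psi_2)$ be the score of $X_t$, that is, the gradient of its log-density evaluated at $X_t$. Let $\mathbf J$ be the $2\times2$ matrix with entries $\frac1n\mathbb E\langle\psi_i,\psi_j\rangle$. Define $\mathbf J'$ in the same way from the conditional score given $(G,V^*)$. Let $nJ_S$ be the Fisher information of $S_t$. The Gaussian noise makes all densities smooth and all these quantities finite. De Bruijn's identity gives
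$$\Phi'(t)/n=(1-\mu)\operatorname{tr}(\mathbf K\mathbf J)+\mu(1-r)\operatorname{tr}\mathbf J'-BJ_S-1.$$

We use three facts.

- The matrix $\mathbf J'$ is diagonal, by conditional independence. The score is the conditional expectation of the conditional score given $X_t$, so $\mathbf J\preceq\mathbf J'$. Hence $\operatorname{tr}\mathbf J'=\mathbf 1^T\mathbf J'\mathbf 1\ge\mathbf 1^T\mathbf J\mathbf 1$.
- Since $\mathbf g^T\mathbf v=1$, the score of $S_t$ is $\mathbb E[v_1\psi_1+v_2\psi_2|S_t]$. Hence $J_S\le\mathbf v^T\mathbf J\mathbf v$.
- The $j$th entry of $\mathbf u_j$ is $1$. Integration by parts gives $\mathbb E\langle u_{j,1}\psi_1+u_{j,2}\psi_2,X_{t,j}\rangle=-n$. By Cauchy–Schwarz, $\mathbf u_j^T\mathbf J\mathbf u_j\ge1$.

Together with (20), these give
$$\Phi'(t)/n\ge\alpha_1\mathbf u_1^T\mathbf J\mathbf u_1+\alpha_2\mathbf u_2^T\mathbf J\mathbf u_2-1\ge0.\qquad\blacksquare$$

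In the rest of this appendix we omit the superscript $n$.

***Bound (9).*** The time-averaged input covariance of a code is at most $\mathbf K_r$, where $-r$ is its off-diagonal entry. If $C_{12}=0$, then $r=0$.

Suppose $|r|<1$. Put $\eta=\mathbf h^T\mathbf b$ and $\zeta=\mathbf g^T\mathbf b$, and give the noises correlation $\rho=\zeta/\eta\in(-1,1)$. The eigenvector equation reads
$$\eta\mathbf h-\lambda\zeta\mathbf g=(\lambda-1)\mathbf K_r^{-1}\mathbf b,$$
and it implies $\lambda-1=\eta^2(1-\lambda\rho^2)$. So $Y-\lambda\rho Z$ has average variance at most
$$(\lambda-1)^2/\eta^2+1-2\lambda\rho^2+\lambda^2\rho^2=\lambda(1-\rho^2).$$
Thus $I(X;Y|Z)\le\frac n2\log\lambda(r)$. The cases $r=\pm1$ follow by continuity, using $\mathbf K_{\pm1}\preceq(1+\epsilon)\mathbf K_{\pm1/(1+\epsilon)}$.

Now apply Lemma 1 with $\mu=0$, which is also valid for a two-antenna transmitter. That transmitter achieves $\frac12\log\lambda(r)$ with a scalar Gaussian wiretap code along $\mathbf b$, since $|b_1|,|b_2|\le1$.

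***Bound (10).*** Take $N_1$ and $N_2$ independent. Let $\mathbf H$ have rows $\mathbf h^T$ and $\mathbf g^T$, and define $\tilde X=\mathbf H^{-1}(Y,Z)^T$ symbol by symbol. Then $\tilde X$ is $X$ plus Gaussian noise whose covariance has trace $\sigma^2$. Add further independent noise to obtain $\hat X$, equal to $X$ plus white noise of variance $\sigma^2$. Then $\hat X_1\leftrightarrow G\leftrightarrow\hat X_2$, and $I(G;\hat X)\le I(G;Y,Z)$.

The quantity $h(\tilde X)-h(\mathbf g^T\tilde X)$ equals $h(\tilde X_1|\mathbf g^T\tilde X)-n\log g_2$. It cannot decrease when independent noise is added, because conditioning on that noise recovers its old value. Therefore
$$I(X;Y|Z)\le n\log d+h(\hat X)-h(\mathbf g^T\hat X)-\frac n2\log2\pi e.$$
Apply Lemma 2 to $\hat X/\sqrt{1+\sigma^2}$, and substitute in (2) with the same $\mu$. This yields
$$R\le\frac12\log\frac{(1+\sigma^2)D}B+\mu\big(C_{12}-C_W(r)\big).$$
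At $r=\min\{\tanh C_{12},r_0\}$, either $C_W(r)=C_{12}$ or $\mu=0$. This proves (10).

***Bound (11).*** Put $\Lambda=I(X_2;h_2X_2+N_1|G)$. By Fano's inequality,
$$nR\le h(Y)-h(Y|W,G,X_1)+o(n)\le\frac n2\log(1+2|\mathbf h|^2)-\Lambda+o(n).$$

Let $\tau=\min\{1,|h_2|/g_2\}$ and $Z'=\tau(g_1X_1+g_2X_2)+N_2$. This is a stochastically degraded version of $Z$, so
$$nR\le H(W|Z')+o(n)\le nC_{12}+I(W;X_2|Z',G)+H(W|Z',G,X_2)+o(n).$$
The middle term is at most
$$I(X_2;Z',W,X_1|G)=I(X_2;\tau g_2X_2+N_2|G)\le\Lambda.$$
The last entropy is at most $I(W;Y|G,X_2)-I(W;Z'|G,X_2)+o(n)$. Given $(G,X_2)$, the channel is a scalar Gaussian wiretap channel with gains $h_1$ and $\tau g_1$. For that channel this difference is at most $n\log^+\frac{|h_1|}{\tau g_1}$ at any power. Adding the two bounds on $nR$ cancels $\Lambda$ and gives (11). ∎

## Appendix III: Quantization for Theorem 3

We take three limits. Similar passages between discrete and differential entropies appear in [25], [26].

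***The common variable.*** Replace $V$ by a finite-valued approximation in $L^2$, and scale the inputs slightly so that their powers are below $1$. The differential versions of (3) and (4) are built from entropies of vectors of the form $\mathbf aV$ plus an independent nondegenerate Gaussian vector. These entropies converge as the approximation is refined. One direction is lower semicontinuity of mutual information. The other is lower semicontinuity of relative entropy, together with convergence of second moments. We may therefore fix a finite-valued $V$.

***The codeword variables.*** Let $O$ be $Y$ or $Z$. Let $\mathbf x\in\mathbb R^m$ be one of $(U_1,U_2)$, $(U_1,S)$ and $S$. As $\epsilon\to0$,
$$H(\lfloor\mathbf x/\epsilon\rfloor\,|\,O)+m\log\epsilon\to h(\mathbf x|O).\tag{21}$$
To see this, let $\mathbf x_\epsilon$ be uniform on the cell that contains $\mathbf x$. The left side equals $h(\mathbf x_\epsilon|O)$. It lies between $h(\mathbf x|O)$ and $-\mathbb E\log f_{\mathbf x|O}(\mathbf x_\epsilon|O)$. The latter tends to $h(\mathbf x|O)$ by dominated convergence, since the log-density of a finite Gaussian mixture grows at most quadratically.

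Let $\phi$ be the fractional part of $\mathbf x/\epsilon$. Since $h(\phi|O)\le0$, the difference between the two sides of (21) is an upper bound on $I(\phi;\lfloor\mathbf x/\epsilon\rfloor|O)$. So this information tends to zero.

Put $I_j=\lfloor U_j/\epsilon\rfloor$. The fractional parts of $(U_1,U_2)/\epsilon$ and of $(U_1,S)/\epsilon$ determine each other. Given them, $I_1+I_2$ and $\lfloor S/\epsilon\rfloor$ determine each other. By the previous paragraph, conditioning on them changes the entropy of either variable given $O$ by $o(1)$. Hence
$$H(I_1+I_2|O)+\log\epsilon\to h(S|O),\qquad H(I_2|I_1+I_2,O)+\log\epsilon\to h(U_2|S,O).$$
The second limit follows from the first, (21) and the chain rule. The terms $\log\epsilon$ cancel in (3) and (4).

***The field.*** For fixed $\epsilon$, reduce $I_1$ and $I_2$ modulo a prime $p$. An integer vector $I$ of finite entropy satisfies $H(I\,|\,I\bmod p)\to0$ as $p\to\infty$. So the entropies above are preserved in the limit. Theorem 1 applies to the functions $I_j\bmod p$ of $X_j$, as required. ∎

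## Appendix IV: Proof of Theorem 4

We have $d=|\mathbf h||\mathbf g|\sin\theta$, so $\sigma^2\le2/(\gamma\sin^2\theta)\to0$. Write $g_m=\max\{g_1,g_2\}$, and write $x\sim y$ when $x/y\to1$.

***The optimal correlation.*** The point
$$\mathbf b_0=\sqrt{(1-r^2)/B}\,(g_2,-g_1)^T$$
lies on the ellipse, is orthogonal to $\mathbf g$, and has $(\mathbf h^T\mathbf b_0)^2=D/B$. This and the sum of the roots of (7) give
$$1+\frac DB\le\lambda(r)\le\frac DB+\frac{2+A+B}B,\qquad \frac DB=\frac{d^2}{g_m^2}\cdot\frac{1-r^2}{1-r^2+(r_0-r)^2}.\tag{22}$$

Since $B\ge g_m^2(1-r_0)^2$, the term $(2+A+B)/B$ is $O(\sigma^2d^2/g_m^2)$. Hence $\lambda(r)g_m^2/d^2$ converges, uniformly on $[-1,1]$, to
$$\frac{1-r^2}{1-r^2+(\bar r-r)^2}.$$
This function has its unique maximum, equal to $1$, at $\bar r$. Therefore every maximizer $r^*$ tends to $\bar r$, and
$$C_\infty=\log(d/g_m)+o(1)=\log(|\mathbf h|\sin\theta)+O(1)\to\infty.\tag{23}$$

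***The term $\Delta$.*** The estimates in this step are uniform for $r$ in a compact subset of $(-1,1)$. Put $\eta=\mathbf h^T\mathbf b$ and $\zeta=\mathbf g^T\mathbf b$. Then
$$\mathbf b=\zeta\mathbf K_r\mathbf g/B+x\mathbf b_0,\qquad \zeta^2/B+x^2=1.$$
By Cauchy–Schwarz, $|\eta|\le\sqrt{D/B}\,(1+\varepsilon|\zeta|)$, where $\varepsilon^2=A/D=O(\sigma^2)$. The lower bound in (22) gives $\eta^2\ge(1+\zeta^2)D/B$.

Thus $1+\zeta^2\le(1+\varepsilon|\zeta|)^2$, which forces $\zeta\to0$. It follows that $\eta^2\sim D/B\to\infty$ and, up to sign, $\mathbf b-\mathbf b_0\to0$. The entries of $\mathbf b_0$ are bounded away from zero.

Exchanging $\mathbf h$ and $\mathbf g$ gives the corresponding statements for $\mathbf b'$. The two fractions in (13) are therefore asymptotic to
$$\frac{(1-r^2)d^4}{g_1^2g_2^2A}\qquad\text{and}\qquad\frac{(1-r^2)d^4}{h_1^2h_2^2B}.\tag{24}$$
These are within constant factors of $|\mathbf h|^2\sin^4\theta$ and $|\mathbf g|^2\sin^4\theta$, respectively.

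***Part 1.*** Corollary 2 and (24) give $C^*\le\frac12\log^+(\gamma\sin^4\theta)+O(1)$.

Conversely, suppose that $C_s(C_{12})=C_\infty$. The last term of (11) is $\log^+(|\mathbf h|/|\mathbf g|)+O(1)$. By (11) and (23),
$$C_{12}\ge2\log(|\mathbf h|\sin\theta)-\log|\mathbf h|-\log^+\frac{|\mathbf h|}{|\mathbf g|}-O(1)=\frac12\log(\gamma\sin^4\theta)-O(1).$$
Since $C^*\ge0$, part 1 follows.

***Part 2.*** Condition (15) and $\gamma\sin^2\theta\to\infty$ imply $\sin\theta\to0$. So the limiting directions of $\mathbf h$ and $\mathbf g$ agree up to sign. We have
$$\frac{g_1^2g_2^2}{|\mathbf g|^4}=\frac{r_0^2}{(1+r_0^2)^2},\qquad \frac{(1-r^2)|\mathbf g|^2}B\le1+r_0^2.$$
Hence the smaller quantity in (24) is at most
$$(1+o(1))\,\gamma\sin^4\theta\ \frac{(1+\bar r^2)^3}{\bar r^2}.$$
By (15), the minimum in (13) is eventually less than $1$ throughout the interval $\mathcal I=[0,(1+\bar r)/2]$. So $\Delta=0$ on $\mathcal I$.

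Take $r=\min\{\tanh C_{12},r_0\}$. Then $C_W(r)\le C_{12}$, and eventually $r\in\mathcal I$ for all $C_{12}$. By (10), (14) and (22),
$$\frac12\log\frac DB\le C_s(C_{12})\le\frac12\log\frac DB+\frac12\log(1+\sigma^2).$$
Moreover,
$$\frac{r_0-r}{\sqrt{1-r^2}}=[r_0\cosh C_{12}-\sinh C_{12}]^+.$$
With (22) and (23), this proves (16) uniformly in $C_{12}$.

Corollary 2 gives $C^*\le C_W(r^*)\to C_W(\bar r)$. For any fixed $C_{12}<C_W(\bar r)$, (16) shows that $C_\infty-C_s(C_{12})$ has a positive limit. Since $C_s$ is nondecreasing, $C^*\ge C_{12}$ eventually. Hence $C^*\to C_W(\bar r)$. ∎

***Remark 4.*** Sequences satisfying part 2 exist: take $\theta=\gamma^{-1/3}$. Choose a channel far along such a sequence. For it, the minimum in (13) is less than $1$ on $\mathcal I$, and all maximizers of $\lambda$ lie in the interior of $\mathcal I$. The roots of (7) are distinct on $\mathcal I$, so $\mathbf b$ and $\mathbf b'$ vary continuously, up to sign, with $r$ and the gains. Both properties therefore persist in a neighborhood of this channel. ∎

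## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] A. Khisti and G. W. Wornell, "Secure transmission with multiple antennas I: The MISOME wiretap channel," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] T. Liu and S. Shamai, "A note on the secrecy capacity of the multi-antenna wiretap channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] R. Liu, T. Liu, H. V. Poor, and S. Shamai, "Multiple-input multiple-output Gaussian broadcast channels with confidential messages," arXiv:0903.3786.

[6] P. L. Cao and T. J. Oechtering, "Optimal transmit strategies for Gaussian MISO wiretap channels," *IEEE Trans. Inf. Forensics Security*.

[7] Z. H. Awan, A. Zaidi, and L. Vandendorpe, "Multiaccess channel with partially cooperating encoders and security constraints," *IEEE Trans. Inf. Forensics Security*, 2013; arXiv:1205.6852.

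[8] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[9] M. Wiese and H. Boche, "Strong secrecy for multiple access channels," arXiv:1209.4557.

[10] S.-H. Lee and A. Khisti, "The degraded Gaussian diamond-wiretap channel," arXiv:1504.05900.

[11] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "Interference assisted secret communication," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] X. He and A. Yener, "Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels," arXiv:0907.5388.

[13] P. Babaheidarian, S. Salimi, and P. Papadimitratos, "Finite-SNR regime analysis of the Gaussian wiretap multiple-access channel," arXiv:1510.01258.

[14] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

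[15] R. Fritschek and G. Wunder, "On the Gaussian multiple access wiretap channel and the Gaussian wiretap channel with a helper: Achievable schemes and upper bounds," arXiv:1712.04274.

[16] S.-H. Lee, W. Zhao, and A. Khisti, "Secure degrees of freedom of the Gaussian diamond-wiretap channel," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[17] F. Li and J. Chen, "Adding common randomness can remove the secrecy constraints in communication networks," arXiv:1907.04599.

[18] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[19] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[20] J. Zhu and M. Gastpar, "Gaussian multiple access via compute-and-forward," arXiv:1407.8463.

[21] Z. Ren, J. Goseling, J. H. Weber, and M. Gastpar, "Secure transmission on the two-hop relay channel with scaled compute-and-forward," arXiv:1509.04075.

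[22] G. Xu, W. Liu, and B. Chen, "A lossy source coding interpretation of Wyner's common information," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[23] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[24] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[25] A. V. Makkuva and Y. Wu, "Equivalence of additive-combinatorial linear inequalities for Shannon entropy and differential entropy," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[26] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "A joint typicality approach to compute–forward," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
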